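# A Short Proof of the Randomized Lower Bound for Proportional Knapsack with Removal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gehnen, Güven, Hächler, Komm, and Královič showed that every randomized online algorithm for the proportional knapsack problem with removal has an expected competitive ratio of at least $p \approx 1.26958$. Their proof verifies an explicit dual solution of a linear program. We derive the same bound from three elementary inequalities about the weight in the knapsack and one Riemann sum. The same calculation shows that $p$ is the best bound obtainable from a fixed prefix, no two items of which fit together, followed by at most one arbitrary item.

**2012 ACM Subject Classification** Theory of computation → Online algorithms

**Keywords and phrases** Online knapsack, removal, randomized algorithms, lower bounds

## 1 Introduction

In the *proportional knapsack problem*, we want to fill a knapsack as far as possible with items of given weights. In the online version *with removal*, the items are revealed one after the other. An algorithm may throw packed items away at no cost, but it never gets a rejected or removed item back.

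Such an algorithm faces a dilemma whenever two items do not fit together. The heavier one is the better choice if the input is about to end, while the lighter one leaves more room for what may follow. The strongest lower bound we know of for randomized algorithms, due to Gehnen et al. [2], confronts the algorithm with many such items at once. In this paper, we give a short and self-contained proof of that bound.

### 1.1 Preliminaries

The knapsack has capacity 1, and we identify an item with its weight in $[0,1]$. An instance $I$ is a finite sequence of items. When an item arrives, an online algorithm chooses a subset of total weight at most 1 from the new item and the items it currently holds. This choice cannot depend on later items or on whether there are any. The *profit* is the weight held at the end, and $\mathrm{Opt}(I)$ is the largest weight of a subset of $I$ that fits into the knapsack.

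The *expected competitive ratio* of a randomized online algorithm $\mathrm{Rand}$ is

$$c=\sup_I \frac{\mathrm{Opt}(I)}{\mathbb E[\mathrm{profit}(\mathrm{Rand}(I))]},$$

where $I$ ranges over instances with $\mathrm{Opt}(I)>0$ that are fixed independently of the random choices. As in [2], we call $f:=1/c$ the *expected fill ratio*. Thus, the expected profit on every instance $I$ is at least $f\cdot\mathrm{Opt}(I)$.

### 1.2 Related Work

Iwama and Taketomi [5] proved that the best deterministic competitive ratio is $(\sqrt5+1)/2$. The idea of presenting two items that do not fit together, and then either stopping or presenting the complement of the lighter one, goes back to their lower bound. For randomized algorithms, Han, Kawase, and Makino [4] proved a lower bound of $5/4$ and an upper bound of $10/7$.

Gehnen et al. [2, Theorem 1] raised the lower bound to $p\approx1.26958$, and we are not aware of another proof of this result. They describe a family of instances by a matrix of fill ratios, pass to the dual of the associated linear program, and supply a dual vector. To establish its feasibility, they bound several sums by integrals and check the resulting inequalities for their constants. They also show that $p$ is the limit of this particular linear program, leaving open whether other prefixes or last items do better [2, Theorem 2 and the discussion before it]. Their results on predictions are not considered here.

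Among related models, Gehnen and Stocker [3] studied removal when items can be packed repeatedly. Fotakis et al. [1] studied deterministic algorithms that combine removal with recourse and bounds on the item sizes.

### 1.3 Contribution

In Section 2, we consider an arbitrary prefix of items, no two of which fit together, and look at the distribution function of the weight that the algorithm retains. Competitiveness bounds this function from below at every item, and summing these bounds limits the expected weight. The result is a closed formula that depends only on the heaviest item and one sum over the prefix. No matrix, duality, or feasibility check is needed.

In Section 3, we obtain the bound $p$ by evaluating this sum once. The constant and, up to one omitted item, the instances are those of [2]; our contribution is the analysis. Afterwards, we explain how the dual vector of [2] relates to our proof. We also show that no such prefix, followed by at most one item, yields a bound above $p$. Neither addition is needed for the lower bound.

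## 2 A Lower Bound Technique Based on the Distribution Function

We call a sequence of items $0<a_0<a_1<\dots<a_n<1$ with $n\ge1$ a *conflicting prefix* if $a_0+a_1>1$, that is, if no two of its items fit together. For such a prefix, we write

$$w:=a_n \qquad\text{and}\qquad S:=\sum_{i=0}^{n-1}\frac{a_{i+1}-a_i}{1-a_i}.$$

▶ **Lemma 1.** *For every conflicting prefix with $S\le1$, every randomized online algorithm has an expected competitive ratio of at least*

$$1+S\cdot\frac{1-w}{w}.$$

**Proof.** Consider an algorithm with expected fill ratio $f>0$; for $f=0$, there is nothing to show. Let $Z\in\{0,a_0,\dots,a_n\}$ be the weight it holds after the prefix, and let $m:=\mathbb E[Z]$. Since the algorithm is online, the distribution of $Z$ does not depend on how the instance continues.

If the instance ends after the prefix, the optimal profit is $w$. Hence,

$$m\ge fw. \tag{1}$$

If it ends with one more item $1-a_i$, where $i<n$, the optimal profit is 1. The new item increases the algorithm's profit by at most $1-a_i$. If $Z>a_i$, it brings no increase at all: it does not fit next to the item held, and it is lighter than that item because $1-a_i\le 1-a_0<a_1\le Z$. Hence,

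$$m+(1-a_i)\Pr[Z\le a_i]\ge f. \tag{2}$$

Finally, the gaps $a_{i+1}-a_i$ with $a_i\ge Z$ add up to at most $w-Z$. Taking expectations and applying (2), we get

$$w-m\;\ge\;\sum_{i=0}^{n-1}(a_{i+1}-a_i)\Pr[Z\le a_i]\;\ge\;S\,(f-m). \tag{3}$$

By (3), (1), and $S\le1$,

$$w\;\ge\;Sf+(1-S)m\;\ge\;f\,\bigl(w+S(1-w)\bigr).$$

Dividing by $fw$ gives the claim. ◀

For example, the prefix $(1/3,\,2/3+\varepsilon)$ has $S\to1/2$ as $\varepsilon\to0$, which gives the bound $5/4$ of Han et al. [4].

## 3 The Lower Bound for Randomized Algorithms

We use the constants of [2]. Let $u:=(\sqrt5-1)/2$, and let $v\approx0.73042$ be the solution in $(u,1)$ of $(1-u)/(1-v)=\mathrm e^{1/u+v-2}$. Equivalently,

$$2-\frac1u+\ln\frac{1-u}{1-v}=v. \tag{4}$$

There is exactly one such solution, since the left side minus the right side is strictly increasing in $v$, equals $2-\sqrt5<0$ at $v=u$, and tends to infinity as $v\to1$. The bound of [2] is

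$$p:=\frac{1-u}{u}+\frac{2u-1}{uv}+\frac{1-v}{v}\ln\frac{1-u}{1-v}
=1+\frac{1-v}{v}\left(2-\frac1u+\ln\frac{1-u}{1-v}\right).$$

By (4), this is simply $p=2-v$.

▶ **Theorem 2** (Gehnen et al. [2]). *Every randomized online algorithm for the proportional knapsack problem with removal has an expected competitive ratio of at least $p=2-v\approx1.26958$.*

**Proof.** Let $a_0:=1-u$ and $a_i:=u+i(v-u)/n$ for $1\le i\le n$. This is a conflicting prefix with $w=v$. As $n\to\infty$, the first term of $S$ tends to $(2u-1)/u$, and the remaining terms form a Riemann sum. By (4),

$$S\;\longrightarrow\;2-\frac1u+\int_u^v\frac{\mathrm dx}{1-x}\;=\;v.$$

Since $v<1$, Lemma 1 applies for all large $n$, and its bound tends to $1+v\cdot(1-v)/v=2-v$. ◀

This completes the proof of the lower bound.

**Relation to the dual solution.** Theorem 1 of [2] is phrased as a statement about a dual vector, and that statement follows from the same telescoping sum. Let $a_0<\dots<a_k=v$ be the prefix used there. It is ours with the item $u$ added, and the matrix of [2] treats $1-u$ and $u$ as conflicting. (We omitted $u$ because these two weights add up to exactly 1.) Here, $S$ is $2-1/u$ plus a lower Riemann sum, so $S\le v$ and $S\to v$.

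By (4), the dual vector of [2] has the entry $1-v$ for ending the instance. For the last item $1-a_i$, it has the entry

$$y_i=\frac1v\cdot\frac{a_{i+1}-a_i}{1-a_i}.$$

Up to the factor $1/v$, these $y_i$ are the multipliers that (3) attaches to the inequalities (2). The dual constraint for keeping $a_j$ holds because

$$(1-v)\frac{a_j}{v}+\sum_{i}y_i\,a_j+\sum_{i\ge j}y_i(1-a_i)=\frac{a_j(1-v+S)+(v-a_j)}{v}\le1,$$

and the value of the solution is $1-v+S/v\to p$.

**Optimality.** We now show that Lemma 1 loses nothing on its instances and that $u$ and $v$ are the best choice. For this, we make (1) and (2) tight. On the prefix of [2], the resulting distribution agrees in the limit with the normalized primal solution in [2, Theorem 2].

▶ **Theorem 3.** *Fix a conflicting prefix, and let $c:=1+S(1-w)/w$. There is a randomized online algorithm, depending on the prefix, whose expected competitive ratio is at most $c$ on the instances that consist of this prefix and at most one further item of arbitrary weight. Moreover, $c<p$.*

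**Proof.** Let $f:=1/c\le1$. The algorithm draws $Z\in\{a_0,\dots,a_n\}$ such that

$$\Pr[Z\le a_i]=f\cdot\frac{1-w}{1-a_i}\qquad\text{for } i<n.$$

This is possible because these values increase with $i$ and lie in $(0,1)$. The algorithm packs only the item $Z$ from the prefix, and it handles the last item optimally if there is one. Since $Z\ge a_0$, the gaps above $Z$ add up to exactly $w-Z$, and therefore

$$\mathbb E[Z]=w-f(1-w)S=fw.$$

This suffices if the optimal profit is at most $w$. If the last item $b$ is optimal on its own, the algorithm is optimal as well. Otherwise, the optimal profit is $a_i+b\le1$ for some $i\le n$. The algorithm adds $b$ whenever $Z\le a_i$, so its expected profit is at least

$$fw+fb\cdot\frac{1-w}{1-a_i}
=f\left(a_i+b+(w-a_i)\Bigl(1-\frac{b}{1-a_i}\Bigr)\right)\ge f\,(a_i+b).$$

It remains to show that $c<p$. Let $z:=\max\{a_0,1-a_0\}$, so that $1/2\le z<a_1$. We split the first term of $S$ as

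$$\frac{z-a_0}{1-a_0}+\frac{a_1-z}{1-a_0}\;\le\;\Bigl(2-\frac1z\Bigr)+\frac{a_1-z}{1-z}.$$

Here, the first fraction equals $2-1/z$ if $z=1-a_0$, and it is zero otherwise. The last fraction and the remaining terms of $S$ form a lower Riemann sum of the strictly increasing function $1/(1-x)$ on $[z,w]$. Thus,

$$S<2-\frac1z+\ln\frac{1-z}{1-w}.$$

The derivative of the right side with respect to $z$ is $1/z^2-1/(1-z)$. On $(0,1)$, it changes sign only where $z^2=1-z$, from positive to negative, so the maximum is attained at $z=u$. Using (4) and $\ln t\le t-1$, we obtain

$$S<v+\ln\frac{1-v}{1-w}\le v+\frac{w-v}{1-w}=\frac{w(1-v)}{1-w}.$$

It follows that $c<1+(1-v)=p$. ◀

Theorem 3 covers all choices of prefix and last items in the framework of [2, Section 2]. The order of the prefix and repeated weights play no role in its proof. If the prefix has only one distinct weight or contains an item of weight 1, keeping a heaviest item is optimal. Since the inequality $c<p$ is strict, the limit in the proof of Theorem 2 cannot be replaced by a single finite prefix of this kind.

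## 4 Conclusion and Future Work

We proved the lower bound $p=2-v$ by summing pointwise bounds on the distribution function of the retained weight. We also showed that $p$ is the supremum of the bounds obtainable from one conflicting prefix followed by at most one item.

The gap between $p$ and the upper bound $10/7$ of Han et al. [4] remains open. The algorithm in Theorem 3 knows the prefix and handles only one further item, so it gives no upper bound for the general problem. It would be interesting to know whether instances with several rounds, or with prefix items that fit together, force a ratio above $p$.
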